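\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\alts}{\mathcal{A}}
\newcommand{\ags}{\mathcal{N}}
\newcommand{\prefp}{\vec{\sigma}}
\newcommand{\SC}{\mathsf{SC}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\NW}{\mathsf{NW}}
\newcommand{\mdist}{\mathsf{dist}^{\mathsf{M}}}
\newcommand{\udist}{\mathsf{dist}^{\mathsf{U}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}
\title{Best of Both Distortion Worlds, at What Risk?}
\author{Claude}
\date{Autonomous unpublished manuscript}
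\maketitle

\begin{abstract}
We study randomized voting rules that receive full rankings of $m$ alternatives and elect one of them. Gkatzelis, Latifian, and Shah showed that such a rule can combine constant metric distortion with near-optimal utilitarian distortion $\tilde O(\sqrt m)$ for unit-sum utilities. However, the metric guarantee holds only in expectation: the alternative that their rule actually elects can be arbitrarily more costly than the optimum. We ask how much of this risk is unavoidable, while continuing to measure welfare in expectation.

If every alternative that can be elected must have metric distortion at most $D\ge 3$, we prove that the optimal utilitarian distortion is $\Theta(\sqrt m+m/(D-3+2^{-m}))$. This is $\Theta(m)$ for every constant $D>3$, improving on the known $O(m^2)$ for $D>9$, and it is $\Theta(m2^m)$ for $D=3$. If only the normalized $q$-th moment of the metric distortion must be at most $D\ge4$, the optimum is $\Theta(\sqrt m+(m/D)^{q/(q+1)})$ for every $q\ge 1$. Hence, the best of both worlds is attainable for the mean and for no fixed higher moment. Nash welfare behaves very differently: its optimal distortion $\Theta(\log m)$ is compatible with a positive non-increasing tail bound $T(r)$ on the metric distortion of the winner if and only if $\int_3^\infty r^{-2}\ln(1/T(r))\,dr$ converges.
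\end{abstract}

\section{Introduction}

A voting rule sees how $n$ agents rank $m$ alternatives, but not how strongly they feel about them. Its \emph{distortion} is the worst-case loss of efficiency that this causes~\cite{PR06}. There are two standard models of the hidden cardinal preferences, and randomization plays a different role in each.

\vspace{5pt}
$\bullet$ In the \emph{utilitarian} world, each agent has nonnegative utilities that sum to one, and we want high social welfare. Here randomization is essential: it reduces the optimal distortion from $\Theta(m^2)$~\cite{CP11,CNPS17} to $\Theta(\sqrt m)$~\cite{BCHL15,EKPS24}.

\vspace{5pt}
$\bullet$ In the \emph{metric} world, the agents' costs are distances, and we want low social cost. Here randomization gains only a constant factor, because every election contains an alternative whose cost is within a factor of $3$ of the optimum in all metrics consistent with the votes~\cite{GHS20,KK22}.
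\vspace{5pt}

Gkatzelis, Latifian, and Shah~\cite{GLS23} considered a designer who does not know which model applies. Their randomized \emph{Truncated Harmonic} rule has metric distortion $3+\eps$ and utilitarian distortion $O(\sqrt m\log m)$ for every constant $\eps>0$. It thus appears that a designer who believes in the metric model can insure herself against being wrong at almost no cost.

The expectation hides one cost, however. Before taking this insurance, the designer could promise a $3$-approximation with certainty. Afterwards, she occasionally elects an alternative that nearly everybody ranks last, and even the variance of her approximation ratio is unbounded. This matters when the decision is made once, as when a facility is built or a candidate takes office. She could instead use the deterministic \emph{Pruned Plurality Veto} rule from the same paper, which promises a $(9+\eps)$-approximation with certainty, but its utilitarian distortion is $\Theta(m^2)$.

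In this paper, we ask: \emph{how much risk must a voting rule take in the metric world in order to be efficient in the utilitarian world?} The question is specific to the combination of the two worlds, since constant metric distortion alone requires no risk. A priori, the heavy tail might be an accident of Truncated Harmonic, or it might be needed for any improvement over $m^2$. We show that neither is the case, and we determine the tradeoff up to constant factors.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
\textbf{Requirement on metric distortion} & \textbf{From~\cite{GLS23}} & \textbf{This paper}\\
\midrule
Mean at most a constant $D\ge4$ & $O(\sqrt m\log m)$ & $\Theta(\sqrt m)$\\
Normalized $q$-th moment at most a constant $D\ge 4$, $q>1$ & $O(m^2)$ if $D>9$ & $\Theta(m^{q/(q+1)})$\\
Always at most a constant $D>3$ & $O(m^2)$ if $D>9$ & $\Theta(m)$\\
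Always at most $3$ & $\Omega(m^{2.5})$ if deterministic & $\Theta(m2^m)$\\
\bottomrule
\end{tabular}
\caption{The optimal unit-sum utilitarian distortion of randomized rules with full rankings, under different limits on metric risk. Without any limit, the optimum is $\Theta(\sqrt m)$.}
\label{tbl:results}
\end{table}

\subsection{Our Results}

All of our results concern rules that receive full rankings from an arbitrary number of agents, and the agents' utility for a lottery is always their expected utility. Table~\ref{tbl:results} lists the main special cases.

\paragraph{No risk.} A rule has \emph{ex-post} metric distortion $D$ if every alternative that it can elect has metric distortion at most $D$. For every $D\ge3$, we prove that the optimal utilitarian distortion of such a rule is
\[
\Theta\left(\sqrt m+\frac{m}{D-3+2^{-m}}\right).
\]
In particular, for constant $\eps>0$, our \emph{Shielded Lottery} rule always elects a $(3+\eps)$-approximation and has utilitarian distortion $O(m)$. The proof rests on a structural fact about the metric world: in every election, there is a single alternative that at least a $(D-3)/(D-1)$ fraction of the agents rank above \emph{all} alternatives of metric distortion more than $D$. Along the way, we show that Pruned Plurality Veto has metric distortion at most $3+\eps/3$, rather than $9+\eps$. Improving this constant was left open in~\cite{GLS23}.

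\paragraph{Limited risk.} Next, we find the tail that a utilitarian distortion of $U$ forces. Fix $\eps\in(0,1]$ and let $18\sqrt m/\eps\le U\le m$. Our \emph{Truncated Stable} rule has utilitarian distortion at most $U$. Its winner has metric distortion above $r$ with probability $O(m/(U^2r))$ for all $r\ge 3+\eps$, and never has metric distortion above $O(m/U)$. Conversely, every rule with utilitarian distortion at most $U$ has a profile on which this probability is $\Omega(m/(U^2r))$ for all $3\le r\le m/(4U)$.

From this analysis we obtain the tradeoff for every moment. If the normalized $q$-th moment of the metric distortion must be at most $D\ge4$, the optimal utilitarian distortion is
\[
\Theta\left(\sqrt m+(m/D)^{q/(q+1)}\right),
\]
with constants independent of $q\ge1$ and $D$. For example, a constant second moment costs $\Theta(m^{2/3})$. The case $q=1$ removes the logarithmic factor from the guarantee of~\cite{GLS23}.

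\paragraph{Nash welfare.} Finally, we show that the conflict almost disappears if the sum of the utilities is replaced by their geometric mean. Let $T:[3,\infty)\to(0,1]$ be non-increasing, and require that the winner have metric distortion above $r$ with probability at most $T(r)$. The optimal Nash distortion $\Theta(\log m)$~\cite{EKPS24} remains achievable if and only if $\int_3^\infty r^{-2}\ln(1/T(r))\,dr<\infty$. So the tail $e^{-r^{0.99}}$ can be had, but an exponential tail cannot.

\subsection{Related Work}

Procaccia and Rosenschein~\cite{PR06} introduced utilitarian distortion. For randomized rules, Boutilier et al.~\cite{BCHL15} proved the $\Omega(\sqrt m)$ lower bound. Ebadian et al.~\cite{EKPS24} matched it using the stable lotteries of Cheng et al.~\cite{CJMW20}, and they also settled the distortion for Nash welfare.

Anshelevich et al.~\cite{ABEP18} introduced metric distortion. The optimal deterministic bound of $3$ was obtained by Gkatzelis, Halpern, and Shah~\cite{GHS20}, and again by Kizilkaya and Kempe~\cite{KK22} with Plurality Veto, which we use throughout. For randomized rules, Charikar et al.~\cite{CRWW24} first obtained a constant below $3$. After further progress~\cite{Frank26,Ye26,Shah26}, Cai et al.~\cite{CFHR26} reached $2.1248$ with a generalization of stable lotteries, close to the lower bound of $2.1126$~\cite{CR22}. These randomized bounds concern the mean.

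Risk has been studied within the metric world. Fain et al.~\cite{FGMP19} bounded the second moment of the distortion using a constant number of sampled voters. Fain, Fan, and Munagala~\cite{FFM20} treated all moments, and we use their definition. Cai et al.~\cite{CGRW26} proved that every alternative in the support of a maximal lottery has distortion at most $4+\sqrt{17}$. These works do not give utilitarian guarantees.

The closest work is that of Gkatzelis, Latifian, and Shah~\cite{GLS23}, from which we take the setting and the idea of truncating the agents' rankings at the Plurality Veto winner. Besides giving the two rules above, they showed that a deterministic rule with metric distortion $3$ has utilitarian distortion $\Omega(m^{2.5})$, and they studied top-$t$ ballots. To our knowledge, the tradeoff between the metric risk of a randomized rule and its utilitarian distortion has not been considered before.

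\section{Preliminaries}

We have a set $\ags$ of $n$ agents and a set $\alts$ of $m\ge3$ alternatives. We write $\E_i$ for the average over the agents.

\paragraph{Preference profile.} A profile $\prefp$ consists of a strict ranking $\succ_i$ of $\alts$ for each agent $i$. We write $X\succeq_i Y$ if $X\succ_i Y$ or $X=Y$. A \emph{prefix} of agent $i$ is the set of her top $\ell$ alternatives, for some $\ell\in[m]$.

\paragraph{Voting rule.} A voting rule $f$ maps each profile to a lottery $f(\prefp)$ over $\alts$. For a lottery $p$ and $S\subseteq\alts$, let $p(S)=\sum_{Y\in S}p(Y)$. Worst cases range over all profiles with $m$ alternatives and any number of agents. In ratios, $0/0=1$ and $x/0=\infty$ for $x>0$.

We need one property of Plurality Veto~\cite{KK22}. On every profile, it returns an alternative $W$ for which there is a bijection $\pi:\ags\to\ags$ such that
\begin{equation}\label{eq:matching}
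\text{every agent $i$ ranks $W$ weakly above the top choice of agent $\pi(i)$.}
\end{equation}

\subsection{Metric Framework}

A pseudometric $d$ on $\ags\cup\alts$ is \emph{consistent} with $\prefp$ if $X\succ_i Y$ implies $d(i,X)\le d(i,Y)$. The social cost of $Y$ is $\SC(Y)=\E_i[d(i,Y)]$. Given the profile, let
\[
\rho(Y,d)=\frac{\SC(Y)}{\min_{Z\in\alts}\SC(Z)}
\qquad\text{and}\qquad
\rho(Y)=\sup_{d\text{ consistent with }\prefp}\rho(Y,d).
\]
We call $\rho(Y)$ the metric distortion of $Y$, and we write $B_r=\{Y\in\alts:\rho(Y)>r\}$. The Plurality Veto winner $X$ has $\rho(X)\le3$~\cite{KK22}.

\paragraph{Metric distortion.} For $q\in[1,\infty)$, the \emph{normalized $q$-th moment} of the metric distortion of $f$ is
\[
\mdist_q(f)=\sup_{\prefp}\ \sup_{d\text{ consistent with }\prefp}\left(\E_{Y\sim f(\prefp)}\left[\rho(Y,d)^q\right]\right)^{1/q}.
\]
The usual metric distortion is $\mdist_1(f)$. The \emph{ex-post} metric distortion $\mdist_\infty(f)$ is the supremum of $\rho(Y)$ over all profiles $\prefp$ and all $Y$ in the support of $f(\prefp)$.

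\subsection{Utilitarian Framework}

Utilities $u_i:\alts\to\mathbb R_{\ge0}$ are \emph{consistent} with $\prefp$ if $X\succ_iY$ implies $u_i(X)\ge u_i(Y)$. Unless stated otherwise, they are \emph{unit-sum}: $\sum_Yu_i(Y)=1$ for each $i$. For a lottery $p$, let $u_i(p)=\E_{Y\sim p}[u_i(Y)]$. The social welfare of a lottery or alternative $p$ is $\SW(p)=\E_i[u_i(p)]$.

\paragraph{Utilitarian distortion.} The utilitarian distortion $\udist(f)$ is the supremum of $\max_Y\SW(Y)/\SW(f(\prefp))$ over all profiles and consistent utilities. Every rule has $\udist(f)=\Omega(\sqrt m)$~\cite{BCHL15}.

\section{A Risk-Free Voting Rule}

We first check that Truncated Harmonic is indeed risky. This rule finds the Plurality Veto winner $X$ and picks an agent uniformly at random. An alternative that she ranks in position $\ell$ and above $X$ is then elected with probability $\eps/(6H_m\ell)$, where $H_m$ is the harmonic number. The remaining probability goes to $X$.

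\begin{proposition}
For every $q>1$, the Truncated Harmonic rule has $\mdist_q=\infty$.
\end{proposition}
\begin{proof}
Let one agent rank $Y$ first and $X$ second, and let the other $n-1\ge2$ agents rank $X$ first and $Y$ last. Only $X$ satisfies~\eqref{eq:matching}, so $Y$ is elected with probability $\eps/(6H_mn)$. On the real line, put $Y$ at $2$, the first agent at $1$, and everything else at $0$. Then $\rho(Y,d)=2n-1$, and $(2n-1)^q\,\eps/(6H_mn)\to\infty$ as $n\to\infty$.
\end{proof}

A rule with ex-post metric distortion $D$ must avoid the set $B_D$ entirely. To obtain welfare without these alternatives, we need to understand where they can appear in the agents' rankings.

\subsection{Plurality Veto on a Subset}

In a \emph{fixed} metric, few agents can prefer a very costly alternative to the optimal one. But each member of $B_D$ may be costly in a different metric, and a union bound over these metrics loses a factor of $m$. We avoid this loss by running Plurality Veto on the bad alternatives themselves: if they had broad support as a set, their winner would not be bad.

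For $S\subseteq\alts$ and $Z\in\alts$, let $\delta(S,Z)$ be the fraction of agents who rank some member of $S$ weakly above $Z$. The next lemma contains the distortion bound of~\cite{GHS20,KK22} as the case $S=\alts$, and its proof starts from theirs. For a singleton $S$, it is a form of the pairwise bound of Anshelevich et al.~\cite{ABEP18}.

\begin{lemma}\label{lem:subset}
Let $W$ be the Plurality Veto winner of the profile restricted to a nonempty set $S\subseteq\alts$. Let $Z\in\alts$ have $\delta=\delta(S,Z)>0$, and let $a$ be the fraction of agents with $W\succeq_iZ$. In every consistent metric,
\[
\SC(W)\le\max\left\{3,\ 1+\frac{2(1-a)}{\delta}\right\}\SC(Z)\le\left(1+\frac2\delta\right)\SC(Z).
\]
\end{lemma}
\begin{proof}
Let $S_i$ be the favorite member of $S$ of agent $i$, and let $h=\min_{Y\in S}d(Z,Y)$. By~\eqref{eq:matching}, there is a bijection $\pi$ such that
\[
d(i,W)\le d(i,S_{\pi(i)})\le d(i,Z)+d(Z,S_{\pi(i)})\qquad\text{for all }i.
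\]
If $W\succeq_iZ$, we may subtract $h$ from the right-hand side, because $d(i,W)\le d(i,Z)$ and $d(Z,S_{\pi(i)})\ge h$. Averaging gives
\begin{equation}\label{eq:first}
\SC(W)\le\SC(Z)+\E_i[d(Z,S_i)]-ah.
\end{equation}
For every agent $i$, the alternative $S_i$ is a closest member of $S$, so $d(i,S_i)\le d(i,Z)+h$ and hence $d(Z,S_i)\le2d(i,Z)+h$. For the $\delta$ fraction of agents with $S_i\succeq_iZ$, we have the stronger bound $h\le d(Z,S_i)\le2d(i,Z)$. Therefore,
\[
\E_i[d(Z,S_i)]\le2\,\SC(Z)+(1-\delta)h\qquad\text{and}\qquad\delta h\le2\,\SC(Z).
\]
Substituting the first inequality into~\eqref{eq:first} gives $\SC(W)\le3\,\SC(Z)+(1-\delta-a)h$. If $1-\delta-a\le0$, we are done. Otherwise, the second inequality bounds the right-hand side by $(1+2(1-a)/\delta)\,\SC(Z)$.
\end{proof}

Pruned Plurality Veto with parameter $\eps$ runs Plurality Veto on the set $S$ of alternatives that are ranked first at least $\eps n/((6+\eps)m)$ times. Its utilitarian distortion is at most $(6+\eps)m^2/\eps$~\cite{GLS23}. The analysis in~\cite{GLS23} shows that $S$ contains a $(3+\eps/3)$-approximation, and then loses a factor of $3$ in choosing from $S$. This second loss is unnecessary.

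\begin{corollary}\label{cor:ppv}
Pruned Plurality Veto with parameter $\eps>0$ has metric distortion at most $3+\eps/3$.
\end{corollary}
\begin{proof}
At least a $6/(6+\eps)$ fraction of the agents have their top choice in $S$. Hence $\delta(S,Z)\ge6/(6+\eps)$ for every $Z$, and Lemma~\ref{lem:subset} applies.
\end{proof}

We now apply Lemma~\ref{lem:subset} to the bad alternatives. For $D\ge3$, define
\[
\eta_D=\max\left\{\frac{D-3}{D-1},\ 2^{1-m}\right\}.
\]

\begin{lemma}[Shield lemma]\label{lem:shield}
For every profile and $D\ge3$, there is an alternative $Z\notin B_D$ that at least an $\eta_D$ fraction of the agents rank above all members of $B_D$. We call $Z$ a \emph{$D$-shield}.
\end{lemma}
\begin{proof}
We may assume that $B_D\neq\emptyset$. Consider any nonempty $S\subseteq B_D$, and let $W_S$ be the Plurality Veto winner on $S$. Since $\rho(W_S)>D$, there are a consistent metric and an alternative $Z_S$ with $\SC(W_S)>D\cdot\SC(Z_S)$. Let $\delta_S=\delta(S,Z_S)$, and let $a_S$ be the fraction of agents with $W_S\succeq_iZ_S$. Then
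\begin{equation}\label{eq:bad}
(D-1)\,\delta_S<2(1-a_S).
\end{equation}
Indeed, if $\delta_S>0$ this follows from Lemma~\ref{lem:subset} and $D\ge3$, and if $\delta_S=0$ then $a_S=0$.

Taking $S=B_D$ gives $\delta_S<2/(D-1)\le1$. Thus $Z_S\notin B_D$, and more than a $(D-3)/(D-1)$ fraction of the agents rank $Z_S$ above all of $B_D$.

For the other bound, let $\tau(S)$ be the fraction of agents whose top choice is outside $S$. An agent who ranks $Z_S$ above all of $S$ is of this kind, so $1-\delta_S\le\tau(S)$. By~\eqref{eq:bad} and $D\ge3$, we get $a_S<1-\delta_S\le\tau(S)$. At most an $a_S$ fraction of the agents rank $W_S$ first, so
\[
\tau(S\setminus\{W_S\})\le\tau(S)+a_S\le2\tau(S).
\]
Starting from $B_D$ and removing one winner at a time, we obtain $1=\tau(\emptyset)\le2^{|B_D|}\tau(B_D)$. There are $g=m-|B_D|\ge1$ alternatives outside $B_D$. One of them is therefore ranked first by at least a $2^{g-m}/g\ge2^{1-m}$ fraction of the agents.
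\end{proof}

\subsection{The Shielded Lottery Rule}

The rule of Ebadian et al.~\cite{EKPS24} combines the uniform lottery, whose welfare is always $1/m$, with a stable lottery, which does well when the optimal welfare is high. We need a safe substitute for each. The shield provides the first.

\begin{lemma}\label{lem:base}
Let $Z$ be a $D$-shield, and obtain $\nu_D$ from the uniform lottery by moving all the probability of $B_D$ to $Z$. Then $\nu_D(B_D)=0$, and $\SW(\nu_D)\ge\eta_D/m$ for all consistent utilities.
\end{lemma}
\begin{proof}
Every agent has utility $1/m$ for the uniform lottery. The move does not hurt the agents who rank $Z$ above all of $B_D$, and they form at least an $\eta_D$ fraction.
\end{proof}

For the second, we combine stability with truncation. Following~\cite{GLS23}, an \emph{$X$-truncated weight function} gives each agent $i$ a probability distribution $w(i,\cdot)$ on $\{Y:Y\succeq_iX\}$. This section uses only property (i) below; the other two will control the risk in Section~\ref{sec:risk}.

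\begin{definition}\label{def:stable}
Let $X\in\alts$ and let $k\ge1$ be an integer. A lottery $\mu$ is \emph{$(X,k)$-stable} if:
\begin{enumerate}[label=(\roman*)]
\item for every $Y$, the probability that a uniformly random agent strictly prefers $Y$ to $X$ and to each of $k$ independent draws from $\mu$ is at most $1/(k+1)$;
\item there is an $X$-truncated weight function $w$ with $\mu(Y)=\E_i[w(i,Y)]$ for all $Y$;
\item every $Y\ne X$ with $\mu(Y)>0$ is preferred to $X$ by at least a $1/(k+1)$ fraction of the agents.
\end{enumerate}
\end{definition}

The existence proof adapts the fixed-point argument for stable lotteries as presented by Cai et al.~\cite{CFHR26} (see also~\cite{CJMW20,CLRVW25,CRTW25}). The change is that $X$ acts as an outside option with a fixed payoff. The passage from stability to welfare follows~\cite{EKPS24}.

\begin{lemma}\label{lem:stable}
For every profile, $X$, and $k$, an $(X,k)$-stable lottery exists. Every such lottery $\mu$ satisfies, for all consistent utilities with values in $[0,1]$ (not necessarily unit-sum) and all $Y$,
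\begin{equation}\label{eq:welfare}
\SW(Y)\le\SW(X)+k\cdot\SW(\mu)+\frac1{k+1}.
\end{equation}
\end{lemma}
\begin{proof}
Given a lottery $\mu$, define
\[
F_i(Y)=\mu(\{W:Y\succ_iW\})\qquad\text{and}\qquad g_i(Y)=\int_0^1\bigl(F_i(Y)+s\,\mu(Y)\bigr)^k\,ds\in[0,1].
\]
For each $i$, the intervals $[F_i(Y),F_i(Y)+\mu(Y)]$ tile $[0,1]$, so
\begin{equation}\label{eq:tile}
\sum_{Y\in\alts}\mu(Y)g_i(Y)=\int_0^1x^k\,dx=\frac1{k+1}.
\end{equation}
Let $g(X)=1/(k+1)$, and let $g(Y)=\E_i\bigl[g_i(Y)\cdot\mathbf 1[Y\succ_iX]\bigr]$ for $Y\ne X$. These quantities are continuous in $\mu$. So the correspondence that sends $\mu$ to the set of lotteries supported on the maximizers of $g$ has a closed graph and nonempty convex values. By Kakutani's theorem, it has a fixed point $\mu$.

At this fixed point, let $v=\max_Yg(Y)\ge1/(k+1)$. If $\mu(X)>0$, then $v=g(X)=1/(k+1)$. If $\mu(X)=0$, then $v=\sum_{Y\ne X}\mu(Y)g(Y)\le1/(k+1)$ by~\eqref{eq:tile}. In both cases, $g(Y)\le1/(k+1)$ for all $Y$, with equality on the support of $\mu$.

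The probability in (i) is $\E_i[F_i(Y)^k\cdot\mathbf 1[Y\succ_iX]]\le g(Y)$, which proves (i). Property (iii) follows from the equality on the support and $g_i\le1$. For (ii), let $w(i,Y)=(k+1)\mu(Y)g_i(Y)$ when $Y\succ_iX$. These weights sum to at most $1$ by~\eqref{eq:tile}, and we put the remainder on $X$. For $Y\ne X$, we get $\E_i[w(i,Y)]=(k+1)\mu(Y)g(Y)=\mu(Y)$. The same then holds for $X$, because both sides sum to $1$.

Finally, fix an agent $i$ and draws $W_1,\dots,W_k$ from $\mu$. Outside the event in (i), we have $u_i(Y)\le u_i(X)+\sum_\ell u_i(W_\ell)$. On that event, we have $u_i(Y)\le1$. Taking expectations gives~\eqref{eq:welfare}.
\end{proof}

\begin{definition}[Shielded Lottery rule]
Given $D\ge3$, let $\eta=\eta_D$, $k=\lfloor\sqrt{m/\eta}\rfloor$, and $c=\frac m\eta\bigl(1-\eta+\frac1{k+1}\bigr)$. The rule proceeds as follows:
\begin{itemize}
\item Find a $D$-shield $Z$ and the corresponding lottery $\nu_D$.
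\item Find a $(Z,k)$-stable lottery $\mu$ for the profile restricted to $\alts\setminus B_D$.
\item Return $Z$, a draw from $\mu$, or a draw from $\nu_D$, with probabilities proportional to $1$, $k$, and $c$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:expost}
For every $D\ge3$, the Shielded Lottery rule has ex-post metric distortion at most $D$ and utilitarian distortion at most
\[
1+2\sqrt{\frac m{\eta_D}}+\frac{1-\eta_D}{\eta_D}\,m=O\left(\sqrt m+\frac m{D-3+2^{-m}}\right).
\]
For constant $D>3$, this bound is $2m/(D-3)+O(\sqrt m)$.
\end{theorem}
\begin{proof}
The output lottery $p$ avoids $B_D$, which gives the metric guarantee. Fix consistent utilities. If $Y\notin B_D$, then~\eqref{eq:welfare} for the restricted profile gives $\SW(Y)\le\SW(Z)+k\,\SW(\mu)+1/(k+1)$. If $Y\in B_D$, then at least an $\eta$ fraction of the agents prefer $Z$ to $Y$, so $\SW(Y)\le\SW(Z)+1-\eta$. By Lemma~\ref{lem:base}, $c\,\SW(\nu_D)\ge1-\eta+1/(k+1)$. Hence, in both cases,
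\[
\SW(Y)\le\SW(Z)+k\,\SW(\mu)+c\,\SW(\nu_D)=(1+k+c)\,\SW(p).
\]
Since $k\le\sqrt{m/\eta}\le k+1$, the factor $1+k+c$ is at most the stated bound.

For the asymptotic form, let $L=(1-\eta)/\eta$. Then $L(D-3)\le2$ and $L\cdot 2^{-m}\le1/2$, so $L\le3/(D-3+2^{-m})$. The bound equals $1+2\sqrt{m(1+L)}+mL\le1+2\sqrt m+2mL$.
\end{proof}

One may wonder whether the linear dependence on $m$, and the exponential one at $D=3$, are necessary. The next theorem shows that they are. Its proof uses $(0,1,2,3)$-metrics of the kind considered in~\cite{CR22}.

\begin{theorem}\label{thm:expost-lb}
Let $D\ge3$. Every rule with ex-post metric distortion at most $D$ has utilitarian distortion at least
\[
\frac{D-1}{D+1}\cdot\frac{2m}{D-3+2^{2-m}}.
\]
If the rule is deterministic, its utilitarian distortion is also $\Omega(m^2/(D-3+2^{-m/2}))$.
\end{theorem}
\begin{proof}
Fix $t\in[m-1]$ and a rational $\theta$ with $0<\theta<2/(D+1)$. Single out $t$ alternatives $Y_1,\dots,Y_t$, and call the others \emph{ordinary}. Let $s_j=\theta+\dots+\theta^j=\theta(1-\theta^j)/(1-\theta)$, which is less than $1$. Consider the order that lists the ordinary alternatives first, followed by $Y_t,Y_{t-1},\dots,Y_1$. Each agent's ranking is this order with her favorite moved to the top. A $\theta^j$ fraction of the agents have favorite $Y_j$. The remaining $1-s_t$ fraction is split equally among the ordinary alternatives.

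We claim that every $Y_j$ lies in $B_D$. Take a star with $j$ legs of length $2$. For each $\ell\le j$, put $Y_\ell$ at the end of leg $\ell$, and put the agents who rank it first at the midpoint of that leg. Put everything else at the center. An agent at the center has distance $2$ to $Y_1,\dots,Y_j$ and $0$ to the other alternatives. An agent on a leg has distance $1$ to her favorite and to the central alternatives, and $3$ to the others. So the metric is consistent. An ordinary alternative has social cost $s_j$, while
\[
\SC(Y_j)=\theta^j+3(s_j-\theta^j)+2(1-s_j)=s_j+2(1-\theta^j).
\]
The ratio is $1+2(1-\theta)/\theta=2/\theta-1>D$, as claimed.

Hence, the rule elects an ordinary alternative with probability $1$. Let the agents with an ordinary favorite have utility $1/m$ for every alternative, and let the other agents have utility $1$ for their favorite. The rule obtains welfare $(1-s_t)/m$, while $\SW(Y_1)\ge\theta$. So its utilitarian distortion is at least $m\theta/(1-s_t)$. As $\theta$ increases to $2/(D+1)\le1/2$,
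\[
\frac{\theta}{1-s_t}=\frac{\theta(1-\theta)}{1-2\theta+\theta^{t+1}}\ \longrightarrow\ \frac{D-1}{D+1}\cdot\frac{2}{D-3+2\,(2/(D+1))^t}\ \ge\ \frac{D-1}{D+1}\cdot\frac2{D-3+2^{1-t}}.
\]
Taking $t=m-1$ proves the first claim.

If the rule is deterministic, give the constant utility function only to the agents who rank its winner first, and let everybody else have utility $1$ for their favorite. This multiplies the lower bound by $m-t$, and $t=\lfloor m/2\rfloor$ proves the second claim.
\end{proof}

Together with the general $\Omega(\sqrt m)$ lower bound, the two theorems settle the risk-free case.

\begin{corollary}\label{cor:expost}
For every $D\ge3$, the optimal utilitarian distortion among rules with ex-post metric distortion at most $D$ is $\Theta(\sqrt m+m/(D-3+2^{-m}))$, with absolute constants.
\end{corollary}

\begin{remark}
For $2^{-m/2}\le\eps\le1$, Corollary~\ref{cor:ppv} and Theorem~\ref{thm:expost-lb} show that the optimal utilitarian distortion of a \emph{deterministic} rule with metric distortion $3+\eps$ is $\Theta(m^2/\eps)$. In this range, randomizing over the same safe alternatives gains a factor of $\Theta(m)$.
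\end{remark}

\section{A Voting Rule with Optimal Risk}\label{sec:risk}

By Corollary~\ref{cor:expost}, a rule with utilitarian distortion $o(m)$ must sometimes elect an alternative of superconstant metric distortion. We now determine how often. Our rule uses the same ingredients as before, but it lets the stable lottery range over all alternatives and uses it with only a small probability.

\begin{definition}[Truncated Stable rule]
Given $\eps\in(0,1]$ and an integer $k$ with $1\le k\le\sqrt m$, let $\alpha=\eps k^2/(9m)$. The rule proceeds as follows:
\begin{itemize}
\item Find the Plurality Veto winner $X$ and an $(X,k)$-stable lottery $\mu$.
\item Return a draw from $\mu$ with probability $\alpha$, a draw from $\nu_{3+\eps}$ with probability $1/3$, and $X$ with the remaining probability.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:tail}
The Truncated Stable rule $f$ with parameters $\eps$ and $k$ satisfies the following.
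\begin{enumerate}[label=(\alph*)]
\item On every profile, $\Pr_{Y\sim f(\prefp)}[\rho(Y)>r]\le\eps k^2/(mr)$ for all $r\ge3+\eps$.
\item $\mdist_\infty(f)\le15k$.
\item $\mdist_q(f)\le3+\eps+\bigl(\eps k^2(15k)^{q-1}/m\bigr)^{1/q}$ for all $q\in[1,\infty)$.
\item $\udist(f)\le9m/(\eps k)$.
\end{enumerate}
In particular, for $18\sqrt m/\eps\le U\le m$, there is a rule with utilitarian distortion at most $U$ and ex-post metric distortion at most $270m/(\eps U)$ whose winner satisfies $\Pr[\rho(Y)>r]\le324m/(\eps U^2r)$ on every profile, for all $r\ge3+\eps$.
\end{theorem}

The last statement follows from the others by taking $k=\lceil9m/(\eps U)\rceil$, which is at most $\sqrt m$ and at most $18m/(\eps U)$. We prove parts (a)--(c) in Section~\ref{sec:metric} and part (d) in Section~\ref{sec:util}.

\subsection{Metric Distortion Guarantees}\label{sec:metric}

The shield in Lemma~\ref{lem:shield} depends on the threshold. For large thresholds, and at the cost of a worse constant, the Plurality Veto winner serves all of them at once.

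\begin{lemma}\label{lem:anchor}
Let $X$ be the Plurality Veto winner and let $r\ge3$. At most a $9/r$ fraction of the agents rank some member of $B_r$ above $X$.
\end{lemma}
\begin{proof}
Since $X\notin B_r$, this fraction is $\delta=\delta(B_r,X)$. Suppose that $\delta>0$, and let $W$ be the Plurality Veto winner on $B_r$. By Lemma~\ref{lem:subset}, $r<\rho(W)\le(1+2/\delta)\rho(X)\le9/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}(a)--(c)]
The alternative $X$ and all alternatives in the support of $\nu_{3+\eps}$ have metric distortion at most $3+\eps$. So only the draw from $\mu$ needs attention. Let $w$ be the weight function from Definition~\ref{def:stable}(ii).

(a) An agent can put weight on $B_r$ only if she ranks some member of it above $X$. By Lemma~\ref{lem:anchor}, $\mu(B_r)\le9/r$. Thus the rule elects a member of $B_r$ with probability at most $9\alpha/r=\eps k^2/(mr)$.

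(b) If $Y\ne X$ is in the support of $\mu$, then $\delta(\{Y\},X)\ge1/(k+1)$ by Definition~\ref{def:stable}(iii). Lemma~\ref{lem:subset} with $S=\{Y\}$ gives $\rho(Y)\le(2k+3)\rho(X)\le6k+9\le15k$.

(c) Fix a consistent metric $d$. If $w(i,Y)>0$, then $Y\succeq_iX$ and so $d(X,Y)\le2d(i,X)$. As in~\cite{GLS23}, it follows that
\[
\E_{Y\sim\mu}[\SC(Y)]\le\SC(X)+\E_i\Bigl[\sum_Yw(i,Y)\,d(X,Y)\Bigr]\le3\,\SC(X).
\]
Thus $\E_{Y\sim\mu}[\rho(Y,d)]\le9$, and (b) gives $\E_{Y\sim\mu}[\rho(Y,d)^q]\le9(15k)^{q-1}$. The winner $Y$ satisfies
\[
\rho(Y,d)\le3+\eps+\rho(Y,d)\cdot\mathbf 1[\text{the rule draws from }\mu].
\]
By Minkowski's inequality, its normalized $q$-th moment is at most $3+\eps+(9\alpha(15k)^{q-1})^{1/q}$.
\end{proof}

\subsection{Utilitarian Distortion Guarantees}\label{sec:util}

\begin{proof}[Proof of Theorem~\ref{thm:tail}(d)]
Let $p$ be the output lottery and let $U=9m/(\eps k)$. We have $U\alpha=k$. Since $\eta_{3+\eps}\ge\eps/(2+\eps)\ge\eps/3$, Lemma~\ref{lem:base} gives $(U/3)\,\SW(\nu_{3+\eps})\ge1/k$. Finally, $U(2/3-\alpha)\ge1$ because $U\ge9$ and $\alpha\le1/9$. Hence,
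\[
U\cdot\SW(p)\ge k\,\SW(\mu)+\frac1k+\SW(X)\ge\max_{Y\in\alts}\SW(Y),
\]
where the last step is~\eqref{eq:welfare}.
\end{proof}

\subsection{Optimality}

We now show that the tail in Theorem~\ref{thm:tail} is unavoidable, at all scales on the same profile. The utilities in the construction follow the $\Omega(\sqrt m)$ lower bound of Boutilier et al.~\cite{BCHL15}. We complete the rankings with a common order, so that the alternatives that the rule is forced to use become progressively worse in the metric world.

\begin{lemma}\label{lem:hard}
Suppose that $\udist(f)\le U\le m/4$, and let $K=\lfloor m/(2U)\rfloor$. There is a profile with alternatives $Y_1,\dots,Y_K$ such that:
\begin{enumerate}[label=(\roman*)]
\item $f$ elects each $Y_j$ with probability at least $1/(2U)$;
\item for each $\ell\in[K-1]$, there is a consistent metric $d_\ell$ on the real line with $\rho(Y_j,d_\ell)=2K/\ell-1$ for all $j\le\ell$.
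\end{enumerate}
\end{lemma}
\begin{proof}
Split the agents into $K$ equal groups. Consider the order that lists $Y_K,\dots,Y_1$, followed by the other alternatives. Group $j$ uses this order with $Y_j$ moved to the top. Let $p$ be the output of $f$.

For (i), let group $j$ have utility $1$ for $Y_j$, and let all other agents have utility $1/m$ for every alternative. Then $\SW(Y_j)\ge1/K$ and $\SW(p)\le p(Y_j)/K+1/m$. As $\SW(Y_j)\le U\cdot\SW(p)$, we get $p(Y_j)\ge1/U-K/m\ge1/(2U)$.

For (ii), put groups $\ell+1,\dots,K$ and their favorites at $0$, groups $1,\dots,\ell$ at $1$, and all other alternatives at $2$. This is consistent with the profile. Alternatives at $0$ have social cost $\ell/K$, and alternatives at $2$ have social cost $2-\ell/K$.
\end{proof}

Note that $K\ge2$ and $K\ge m/(4U)$ in this lemma.

\begin{theorem}\label{thm:tail-lb}
Suppose that $\udist(f)\le U\le m/12$. There is a profile $\prefp$ such that, for every $r\in[3,m/(4U)]$, some consistent metric $d$ on the real line satisfies
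\[
\Pr_{Y\sim f(\prefp)}[\rho(Y,d)>r]\ge\frac m{16\,U^2r}.
\]
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:hard} with $\ell=\lfloor K/r\rfloor$. Since $3\le r\le K$, we have $1\le\ell<K$ and $\ell\ge K/(2r)\ge m/(8Ur)$. With probability at least $\ell/(2U)$, the winner has $\rho(Y,d_\ell)\ge2r-1>r$.
\end{proof}

We can now determine the tradeoff for every moment. For $q=\infty$, we read $q/(q+1)$ as $1$.

\begin{theorem}\label{thm:moments}
For all $q\in[1,\infty]$ and $D\ge4$, the optimal utilitarian distortion among rules with $\mdist_q(f)\le D$ is $\Theta\bigl(\sqrt m+(m/D)^{q/(q+1)}\bigr)$, with absolute constants.
\end{theorem}
\begin{proof}
The case $q=\infty$ follows from Corollary~\ref{cor:expost}, so let $q$ be finite.

For the upper bound, let $\kappa=\frac1{15}\bigl(m(D/8)^q\bigr)^{1/(q+1)}$, so that $m/\kappa\le120\,(m/D)^{q/(q+1)}$. If $\kappa<1$, return $\nu_4$. By Lemma~\ref{lem:base}, this rule has ex-post metric distortion at most $4$ and utilitarian distortion at most $3m\le3m/\kappa$. If $\kappa\ge1$, use the Truncated Stable rule with $\eps=1/2$ and $k=\lfloor\min\{\kappa,\sqrt m\}\rfloor$. By Theorem~\ref{thm:tail},
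\[
\mdist_q(f)\le\frac72+\left(\frac{(15k)^{q+1}}m\right)^{1/q}\le\frac72+\frac D8\le D
\quad\text{and}\quad
\udist(f)\le\frac{18m}k\le36\max\left\{\frac m\kappa,\sqrt m\right\}.
\]

For the lower bound, let $\mdist_q(f)\le D$ and $U=\udist(f)$. We know that $U=\Omega(\sqrt m)$, and we are done if $U>m/4$. Otherwise, apply Lemma~\ref{lem:hard} with $\ell=1$. With probability at least $1/(2U)$, the winner has $\rho(Y,d_1)=2K-1\ge K+1>m/(2U)$. Hence $D^q\ge m^q/(2U)^{q+1}$, that is, $2U\ge(m/D)^{q/(q+1)}$.
\end{proof}

For $q=1$, constant metric distortion is compatible with utilitarian distortion $O(\sqrt m)$, even though Theorem~\ref{thm:tail-lb} then forces a tail of order $1/r$ up to $r=\Omega(\sqrt m)$. The reason is that different parts of this tail are realized by different metrics. If the worst metric may be chosen after the winner is drawn, a logarithmic term becomes necessary.

\begin{theorem}\label{thm:adaptive}
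For every $D\ge4$, the optimal utilitarian distortion among rules that satisfy $\E_{Y\sim f(\prefp)}[\rho(Y)]\le D$ on every profile is $\Theta\bigl(\sqrt m+\sqrt{(m\log m)/D}\bigr)$, with absolute constants.
\end{theorem}
\begin{proof}
Use the Truncated Stable rule with $\eps=1/2$ and $k=\lfloor\min\{\sqrt m,\sqrt{Dm/(4\ln(5m))}\}\rfloor$. Here $k\ge1$ because $D\ge4$ and $m\ge3$. The utilitarian distortion is at most $18m/k$, which is of the claimed order. By Theorem~\ref{thm:tail}(a) and (b),
\[
\E[\rho(Y)]\le\frac72+\int_{7/2}^{15k}\frac{k^2}{2mr}\,dr\le\frac72+\frac{k^2\ln(5m)}{2m}\le\frac72+\frac D8\le D.
\]

Conversely, let $f$ satisfy the constraint, and let $U=\udist(f)=\Omega(\sqrt m)$. If $U>m^{3/4}/4$, we are done because $m^{3/4}\ge\sqrt{m\ln m}$. Otherwise, Lemma~\ref{lem:hard} applies with $K\ge m/(4U)\ge m^{1/4}$, and it gives $\rho(Y_\ell)\ge K/\ell$ for all $\ell<K$. Hence,
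\[
D\ge\frac1{2U}\sum_{\ell=1}^{K-1}\frac K\ell\ge\frac{K\ln K}{2U}\ge\frac{m\ln m}{32\,U^2}.\qedhere
\]
\end{proof}

\begin{remark}
For rational parameters, lotteries with the guarantees of Theorem~\ref{thm:expost}, or of Theorem~\ref{thm:tail}(a), (b), and (d), can be found in polynomial time without computing a fixed point. Each $\rho(Y)$ can be computed by linear programming over the consistent metrics. The support and tail requirements then become $O(m)$ linear constraints on the lottery $p$. Next, every consistent unit-sum utility function is a convex combination of uniform distributions on prefixes. So $p$ has utilitarian distortion at most $U$ on the profile if and only if
\[
\sum_{i\in\ags}\ \min_{P\text{ a prefix of }i}\frac{U\,p(P)-\mathbf 1[Y\in P]}{|P|}\ge0\qquad\text{for all }Y\in\alts.
\]
As in~\cite{BCHL15}, these conditions form a linear program of polynomial size, and our theorems show that it is feasible.
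\end{remark}

\section{Nash Welfare}

In Lemma~\ref{lem:hard}, a small group forces the rule to take a risk because that group may account for most of the optimal welfare. This suggests that an objective in which small groups have little weight should allow much lighter tails. We confirm this for Nash welfare.

\paragraph{Nash distortion.} The Nash welfare of a lottery is $\NW(p)=(\prod_iu_i(p))^{1/n}$. The Nash distortion of $p$ on a profile is the supremum of $\NW(z)/\NW(p)$ over all lotteries $z$ and consistent utilities. The Nash distortion of a rule is its worst case over profiles. Ebadian et al.~\cite{EKPS24} proved that the optimum is $\Theta(\log m)$. That is, some rule has Nash distortion $O(\log m)$, and there is a constant $c_0>0$ such that, for all large $m$, there is a profile on which every lottery has Nash distortion more than $c_0\ln m$.

\begin{definition}
Let $T:[3,\infty)\to(0,1]$ be non-increasing. A lottery $p$ is \emph{$T$-safe} on a profile if $p(B_r)\le T(r)$ for all $r\ge3$, and a rule is $T$-safe if its output always is. We write
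\[
\varphi(r)=\ln\frac1{T(r)}\qquad\text{and}\qquad I(T)=\int_3^\infty\frac{\varphi(r)}{r^2}\,dr.
\]
\end{definition}

When the integral converges, \emph{any} lottery can be made safe at a constant loss of Nash welfare.

\begin{theorem}\label{thm:nash}
Suppose that $I(T)<\infty$. For every profile and lottery $z$, there is a $T$-safe lottery $p$ with $\NW(p)\ge e^{-9I(T)}\NW(z)$ for all consistent utilities. In particular, for fixed $T$, some $T$-safe rule has Nash distortion $O(\log m)$.
\end{theorem}
\begin{proof}
Let $X$ be the Plurality Veto winner, let $\bar\rho(Y)=\max\{3,\rho(Y)\}$, and set $T(\infty)=0$. Define $p(Y)=T(\bar\rho(Y))\,z(Y)$ for $Y\ne X$, and put the remaining probability on $X$. For $r\ge3$, we have $X\notin B_r$, so $p(B_r)\le T(r)z(B_r)\le T(r)$.

Let $R_i=\max\{\bar\rho(Y):Y\succeq_iX\}$, and consider a prefix $P$ of agent $i$. If $X\in P$, then $p(P)\ge z(P)$, since probability only moves to $X$. If $X\notin P$, then she ranks all of $P$ above $X$, so $p(P)\ge T(R_i)z(P)$. Her utility function is a nonnegative combination of indicator functions of prefixes. Therefore, $u_i(p)\ge T(R_i)u_i(z)$.

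By Lemma~\ref{lem:anchor}, for every $r\ge3$, at most a $9/r$ fraction of the agents have $R_i>r$. So each $R_i$ is finite, and the value $R_i$ of a random agent is stochastically dominated by a variable with density $9/r^2$ on $[9,\infty)$. Since $\varphi$ is nonnegative and non-decreasing,
\[
\E_i[\varphi(R_i)]\le\int_9^\infty\frac{9\varphi(r)}{r^2}\,dr\le9I(T).
\]
Taking the geometric mean of the inequalities $u_i(p)\ge e^{-\varphi(R_i)}u_i(z)$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:nash-lb}
Fix $T$ with $I(T)=\infty$. Every $T$-safe rule has Nash distortion $\omega(\log m)$.
\end{theorem}
\begin{proof}
Let $m$ be large, let $J=\lfloor\sqrt m\rfloor$, and take disjoint sets $\alts_1,\dots,\alts_J$ of $J$ alternatives each. Split the agents into $J$ groups, where group $j<J$ is a $\gamma_j=2^{-j}$ fraction and group $J$ is a $\gamma_J=2^{1-J}$ fraction. Group $j$ ranks $\alts_j$ at the top, according to a suitably replicated copy of the hard profile of~\cite{EKPS24} on $J$ alternatives. It then ranks the other sets in increasing order of index, and any remaining alternatives last. Let $p$ be a $T$-safe lottery for this profile.

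For $j\ge3$, put groups $1,\dots,j-1$ and the sets $\alts_1,\dots,\alts_{j-1}$ at $0$ on the real line, the other agents at $1$, and the other alternatives at $2$. This metric is consistent, and a $2^{1-j}$ fraction of the agents are at $1$. So every $Y\in\alts_j$ has $\rho(Y)\ge2^j-1>2^{j-1}$, and hence $p(\alts_j)\le T(2^{j-1})$.

We give group $j$ utility $0$ outside $\alts_j$. If $p(\alts_j)=0$ for some $j$, the Nash distortion is infinite. Otherwise, let $p_j$ be $p$ conditioned on $\alts_j$. By the choice of the hard profile, there are utilities for group $j$ and a lottery $z_j$ on $\alts_j$ such that the Nash welfare of this group is at least $c_0\ln J$ times larger under $z_j$ than under $p_j$. Let $z=\sum_j\gamma_jz_j$. An agent $i$ in group $j$ has $u_i(z)=\gamma_ju_i(z_j)$ and $u_i(p)=p(\alts_j)u_i(p_j)$. Since $\sum_j\gamma_j\log_2(1/\gamma_j)\le2$, we get
\[
\frac{\NW(z)}{\NW(p)}\ge c_0\ln J\cdot\prod_{j=1}^J\left(\frac{\gamma_j}{p(\alts_j)}\right)^{\gamma_j}\ge\frac{c_0\ln J}4\cdot\exp\left(\sum_{j=4}^J2^{-j}\varphi(2^{j-1})\right).
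\]
As $\varphi$ is non-decreasing, $\int_{2^{j-2}}^{2^{j-1}}\varphi(r)r^{-2}\,dr\le2^{1-j}\varphi(2^{j-1})$. So the sum in the exponent is at least $\frac12\int_4^{2^{J-1}}\varphi(r)r^{-2}\,dr$, which tends to infinity with $m$.
\end{proof}

For example, $T(r)=e^{-\sqrt r}$ yields a single rule with Nash distortion $O(\log m)$ for which $\mdist_q$ is bounded by a function of $q$ alone, for every finite $q$. By Theorem~\ref{thm:moments}, no rule with utilitarian distortion $\tilde O(\sqrt m)$ achieves this for even one $q>1$.

\section{Discussion}

We have studied the risk hidden in best-of-both-worlds guarantees. Near-optimal utilitarian distortion is compatible with constant metric distortion in expectation, but only at the price of a heavy tail. As the designer's concern moves from the mean to the worst realization, the optimal utilitarian distortion moves from $\Theta(\sqrt m)$ to $\Theta(m)$. Even the latter is a factor of $m$ better than what deterministic rules can achieve.

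Several questions remain. For constant $D>3$, the leading terms in Theorems~\ref{thm:expost} and~\ref{thm:expost-lb} differ by a factor of $(D+1)/(D-1)$, and we do not know the exact constant. Our tail bounds match for each fixed $\eps$, but not as $\eps\to0$, so the best tail just above $3$ is open. Our proofs also use full rankings in an essential way, since they run Plurality Veto on alternatives that may be ranked very low. It would be interesting to know what remains of the shield lemma with top-$t$ ballots.

More broadly, utilitarian welfare forces a tail of order $1/r$ at its optimal distortion, whereas Nash welfare permits almost exponential decay. Which tails are forced by the welfare functions between the two?

\end{document}
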